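# Event-triggered emulation without input-to-state stability for plants with no hidden finite escape

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous, globally asymptotically stabilizing output feedback is to be implemented with a zero-order hold, with sampling instants chosen from the output. No input-to-state stability or gain bound is assumed. We require instead that, under small sampling errors, a solution that escapes in finite time cannot share its input and output with one that does not. A triggering law then extends from a neighbourhood of the origin to a globally stabilizing law, with a positive minimum inter-event time along each solution, if and only if it has these properties locally and all solutions indistinguishable from the local ones converge. If the plant is unboundedness observable and asymptotically detectable, and some sampling period is locally stabilizing, a threshold law with a counter gives a $\mathcal{KL}$ estimate and becomes periodic after finitely many events. These hypotheses are strictly weaker than those of Zhu, Chen, Hill and Du.

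## 1 Introduction

A digital controller updates its actuator at isolated instants, and each update uses computation and bandwidth. Event-triggered control selects these instants from the measurements. In the emulation approach, a continuous-time feedback is designed first. A triggering law must then preserve global asymptotic stability while keeping the sampling instants apart.

Most general solutions ask for input-to-state stability (ISS) with respect to the sampling error, both for state feedback [2] and for output feedback [3,4]. Zhu, Chen, Hill and Du [1, Theorem 2.1] assume ISS with respect to the actuation error. They also assume that the gain from this error to the derivative of the control signal is linearly bounded near zero. Their framework is developed further in [5]. Norm estimators are used for triggering in [6]. ISS has been replaced by integral ISS in [7], by growth conditions for cascades in [8], and by conditions on a control Lyapunov function in [9], where the full state is measured. These results leave open what a general output feedback loop needs when it has no global robustness margin.

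This paper makes three contributions. First, for globally asymptotically stable loops with no hidden finite escape, Theorem 2.1 gives a necessary and sufficient condition for the problem of [1] to be solvable by a causal triggering law. The condition involves only the input–output records generated near the origin. For locally Lipschitz plants it can be omitted if the sampling instants are merely required not to accumulate (Corollary 2.1).

Second, Theorem 2.2 gives a threshold law under unboundedness observability, asymptotic detectability and local asymptotic stability for some sampling period $T$. Its convergence and inter-event bounds are uniform on bounded sets of initial states, and all but finitely many sampling intervals equal $T$. The hypotheses of [1] are a special case (Proposition 2.1).

Third, examples show that neither the escape condition nor the detectability condition can be deleted. Our laws, unlike that of [1], keep memory across events. We give a plant covered by Theorem 2.2 for which no memoryless law attains its conclusions.

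Several ideas are borrowed. Indistinguishable states appear in Sontag's conditions for abstract regulation [10]. Abandoning a controller when a predicted bound fails is the switching principle of [11], and sampling periods are adapted for linear systems in [12]. Local sampled-data controllers are extended globally under state feedback in [13]. The closest constructions unite local and global output feedbacks [14,15]. They rely on an estimator of the state norm, which need not exist here.

**Notation.** Let $\mathbb N=\{0,1,\dots\}$ and $\|x_{[s,t]}\|=\sup_{s\le t'\le t}\|x(t')\|$. The closed ball of radius $c$ about the origin is $B_c$. Functions of class $\mathcal K_\infty$ and $\mathcal{KL}$ are continuous.

## 2 Main results

### 2.1 Event-Triggered Control Method

The plant is
$$\dot x=f(x,u),\qquad y=h(x),\tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $y\in\mathbb R^q$. A given feedback $u=g(y)$ is implemented as
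$$u(t)=g(y(t_k)),\qquad t\in[t_k,t_{k+1}),\qquad t_0=0.\tag{2}$$
The maps $f,g,h$ are continuous and vanish at the origin, and $\kappa=g\circ h$. Solutions need not be unique, and every statement refers to all of them.

A *sampled solution* on an interval starting at $0$ is a solution of (1), (2) together with its sampling instants, finitely many of which lie in each compact subinterval. The intervals $[t_k,t_{k+1})$ are called *holds*.

A *triggering law* decides at each $t>0$, from $y$ on $[0,t]$ and the earlier instants, whether to request a sample. If the law has been obeyed up to $t_k$ and the input is held afterwards, the later request times must have a least element $t_{k+1}$, unless there are none, in which case $t_{k+1}=\infty$. A maximal solution under a law is defined on some $[0,\omega)$, and $\omega<\infty$ only if $x$ is unbounded or $t_k\to\omega$. It is *complete* if $\omega=\infty$.

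The objectives are those of [1].

1) *Stabilization:* the origin is stable, and every maximal solution is complete and tends to zero.

2) *Zeno-free behavior:* every maximal solution satisfies
$$\inf_k\,(t_{k+1}-t_k)>0.\tag{3}$$

With the sampling-induced error $r=g(y)-u$, the loop reads
$$\dot x=f(x,\kappa(x)-r).\tag{4}$$
Fix a continuous function $\delta:\mathbb R^q\to(0,\infty)$ and put $w=\|r\|/\delta(y)$. A solution is *admissible* if $w\le1$ along it. The assumptions below need to hold for only one $\delta$, however small. Since $r$ and $w$ jump only to zero, $\|r_{[0,t]}\|$ and $\|w_{[0,t]}\|$ are continuous in $t$.

Two sampled solutions are *twins* on an interval if they have the same sampling instants and the same output there. Twins share $u$, $r$ and $w$, and every law treats them alike. Each solution is its own twin.

**Assumption 2.1.** The origin of $\dot x=f(x,\kappa(x))$ is globally asymptotically stable.

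**Assumption 2.2** (no hidden finite escape). If a sampled solution is admissible on a compact interval $[0,t]$, then each of its twins on $[0,t)$ is bounded.

**Remark 2.1.** Assumption 2.2 holds if $y=x$, if (1) is forward complete for constant inputs, or if (4) is ISS. It allows finite escapes that show in the output.

We use two classical results. By Kurzweil's converse theorem [16], Assumption 2.1 gives a smooth, proper, positive definite $V$ with $W(x):=-\nabla V(x)f(x,\kappa(x))>0$ for $x\ne0$. Write $\Omega_c=\{V\le c\}$. By compactness, for $0<b\le c$ there is $d(b,c)>0$ such that
$$\nabla V(x)f(x,\kappa(x)-r)\le-\tfrac12W(x)\quad\text{if } b\le V(x)\le c,\ \|r\|\le d(b,c).\tag{5}$$

The second is Kamke's convergence theorem [17, Chapter II, Theorem 3.2].

**(K)** Let $x^i$ be maximal solutions of $\dot x=f(x,u^i)$ with constant $u^i$, and let $(x^i(0),u^i)\to(x_0,u)$. Then a subsequence converges to a maximal solution of $\dot x=f(x,u)$, $x(0)=x_0$, uniformly on compact subintervals of the domain of that solution.

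It has the following immediate consequence.

**(C)** Suppose that zero is the only solution of $\dot x=f(x,0)$, $x(0)=0$. Then on any fixed bounded time interval, solutions with constant input $u$ tend uniformly to zero as $(x(0),u)\to0$.

The first lemma is a version of the standard fact that fast sampling gives semiglobal practical stability.

**Lemma 2.1.** Under Assumption 2.1, for all $R,a,\varepsilon>0$ there are $\tau,\bar R>0$ and an integer $N\ge1$ with the following property. Let $\|x(s)\|\le R$, let the input on $[s,s+\tau)$ be a constant in $B_R$, and let samples be taken at $s+\tau,\dots,s+N\tau$. Then $\|x\|\le\bar R$ on $[s,s+N\tau]$ and $\|x(s+N\tau)\|\le a$. Moreover, $w$ varies by at most $\varepsilon$ on each interval $[s+i\tau,s+(i+1)\tau)$, $0\le i<N$.

**Proof:** Choose $0<b<c$ and $\bar R$ with $\Omega_b\subset B_a$ and $B_{R+1}\subset\Omega_c\subset B_{\bar R-1}$. Let $U=\max\{R,\max_{B_{\bar R}}\|\kappa\|\}$, and let $M$ bound $\|f\|$ on $B_{\bar R}\times B_U$.

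If $M\tau<1$, a solution that starts in $\Omega_c$ with a constant input in $B_U$ moves by at most $M\tau$ in time $\tau$. By uniform continuity, we can choose $\tau$ so that meanwhile $\kappa(x)$ varies by at most $d(b,c)$ and $w$ by at most $\varepsilon$.

Then $x(s+\tau)\in B_{R+1}\subset\Omega_c$. By (5) and induction over the subsequent holds, $\|r\|\le d(b,c)$ and $x\in\Omega_c$ from then on. Also, $\Omega_b$ is invariant, and outside it $\dot V\le-\eta$, where $\eta=\frac12\min_{b\le V\le c}W$. It suffices to take $N\ge1+c/(\eta\tau)$. ∎

**Lemma 2.2.** Let Assumption 2.2 hold.

(a) Let $\hat x^i$ and $\hat x$ be admissible sampled solutions on $[0,t]$ with the same instants, and let $\hat x^i\to\hat x$ uniformly. If $x^i$ is a twin of $\hat x^i$ starting in $B_c$, then a subsequence of $x^i$ converges uniformly to a twin of $\hat x$.

(b) Let $\hat x$ be an admissible sampled solution on $I=[0,\omega)$ or $I=[0,\omega]$, with $\omega>0$. If it has a twin on $[0,t]$ starting in $B_c$ for every $t<\omega$, then it has such a twin on $I$.

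**Proof:** (a) Apply (K) on the first hold. The limit has the input and output of $\hat x$ for as long as it exists in that hold. By Assumption 2.2, it cannot escape at or before the end of the hold. The convergence is therefore uniform on the closed hold. Repeat this on the finitely many remaining holds in $[0,t]$.

(b) Part (a) and a diagonal argument give a twin on $[0,\omega)$. If $\omega\in I$, this twin is bounded by Assumption 2.2. Its derivative is then bounded, so it extends continuously to $\omega$. ∎

**Theorem 2.1.** Let (1), (2) satisfy Assumptions 2.1 and 2.2. For any triggering law $\Lambda$, the following are equivalent.

(i) Some law $\Pi$ achieves Objectives 1) and 2) and has the same solutions as $\Lambda$ from all initial states near the origin.

(ii) The origin is stable under $\Lambda$, and there is $a>0$ such that every maximal $\Lambda$-solution starting in $B_a$ is complete and satisfies (3), and all its twins on $[0,\infty)$ tend to zero.

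In particular, the objectives are achievable if and only if some law satisfies (ii). The equivalence remains true if requirement (3) is deleted from both statements.

**Proof:** A twin of a $\Pi$-solution is a $\Pi$-solution, so (i) implies (ii). Now assume (ii). By stability, we may reduce $a$ so that $w\le1/2$ along all $\Lambda$-solutions starting in $B_a$. We obtain (i) in four steps.

(1) *Construction.* For a sampled solution that is admissible on $[0,t]$, let
$$\ell(t)=\min\{j\in\mathbb N:\ \text{it has a twin on }[0,t]\text{ starting in }B_{a+j}\}.$$
This number is determined by $y$ on $[0,t]$ and the instants before $t$. It is nondecreasing in $t$, and it is left-continuous by Lemma 2.2(b). Since the solution is its own twin,
$$\ell(t)\le J:=\lceil\|x(0)\|\rceil.$$
If the interval $\{t:\ell(t)=j\}$ is nonempty, call it *stage* $j$ and denote its left endpoint by $s_j$. Either $s_j=0$, or $s_j$ belongs to an earlier stage.

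In stage $0$, the law $\Pi$ follows $\Lambda$, and we put $s_0'=0$.

In stage $j\ge1$, let $R$ be the least positive integer that bounds $\|u(s_j)\|$ and $\|\hat x(s_j)\|$ for all twins $\hat x$ on $[0,s_j]$ starting in $B_{a+j}$. It is finite by Lemma 2.2(a). Take $\tau$ and $N$ from Lemma 2.1 for $(R,a,2^{-j-1})$. For as long as the stage lasts, $\Pi$ samples at
$$s_j+\tau,\ \dots,\ s_j+N\tau=:s_j'$$
and then follows $\Lambda$, restarted at $s_j'$. On inadmissible records, and on records that have missed a prescribed sample, it makes no request.

These decisions are causal. If a request is made at time $t$, only finitely many stages meet $[0,t]$. Each stage $j\ge1$ opens with a positive waiting time, and $\Lambda$ is a law. Hence the requests after any $t_k$ have a least element, and $\Pi$ is a triggering law.

The choice of $R$ gives the following property.

**(P)** If $t$ is in stage $j$, every twin on $[0,t]$ starting in $B_{a+j}$ obeys Lemma 2.1 between $s_j$ and $s_j'$. After $s_j'$, it is a $\Lambda$-solution started in $B_a$.

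(2) *Boundedness of the error.* We claim that $w\le1-2^{-j-1}$ in stage $j$. At least one twin as in (P) exists, and it has the same $w$ as the true solution. This proves the claim for $j=0$. For $j\ge1$, induction gives $w(s_j)\le1-2^{-j}$, and (P) gives
$$w(t)\le\max\{w(s_j)+2^{-j-1},\,1/2\}\le1-2^{-j-1}.$$
Thus $\|w_{[0,t]}\|\le1-2^{-J-1}$ whenever the solution is admissible on $[0,t]$. By continuity, every $\Pi$-solution is admissible throughout.

(3) *Completeness.* Let $x$ be a maximal $\Pi$-solution on $[0,\omega)$, and let $j\le J$ be its last stage. By Lemma 2.2(b), it has a twin $\hat x$ on $[0,\omega)$ starting in $B_{a+j}$.

Suppose $\omega<\infty$. By (P) and the completeness in (ii), $\hat x$ has finitely many instants in $[0,\omega)$ and extends to an admissible sampled solution on $[0,\omega]$. Assumption 2.2 then shows that $x$ is bounded. Since $x$ also has finitely many instants, it is not maximal. Hence $\omega=\infty$.

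(4) *Zeno-free behavior, convergence and stability.* There are finitely many instants before $s_j'$. After $s_j'$, the solution $x$ is a twin of the complete $\Lambda$-solution $\hat x(s_j'+\cdot)$, which starts in $B_a$. By (ii), $x$ satisfies (3) and tends to zero. Finally, $\ell\equiv0$ when $x(0)\in B_a$. For these initial states $\Pi$ and $\Lambda$ have the same solutions, which gives stability. ∎

**Remark 2.2.** If twins always coincide, as they do for $y=x$, then under Assumption 2.1 alone the global problem is solvable exactly when the local one is. In general, $\Pi$ compares the output exactly with the model, so Theorem 2.1 is an existence result. Section 2.2 replaces this comparison by thresholds.

If the instants are only required not to accumulate, no local or detectability hypothesis is needed.

**Corollary 2.1.** Let Assumptions 2.1 and 2.2 hold, and let $f$ be locally Lipschitz in $x$. Then some law achieves Objective 1). In particular, it takes finitely many samples in every bounded time interval.

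**Proof:** We construct a fixed sequence of instants that satisfies (ii) without (3), for $a=1$. Call the solutions starting in $B_1$ *nominal*, and choose $c_0$ with $B_1\subset\Omega_{c_0}$.

Suppose that the instants in $[0,i]$ have been chosen, that $i\in\mathbb N$ is one of them, and that the nominal solutions are admissible and stay in $\Omega_{c_0}$ on $[0,i]$. These solutions form a compact set by the Arzelà–Ascoli theorem. By Lemma 2.2(a), their twins on $[0,i]$ starting in $B_{i+1}$ satisfy $V(x(i))\le c_i$ for some $c_i$, which we take nondecreasing in $i$.

Divide $[i,i+1]$ into equal holds so short that, on any hold starting in $\Omega_{c_0}$,
$$\|r\|\le d\big(c_0/(i+1),\,c_i\big)\quad\text{and}\quad w\le1.$$
By (5), the nominal solutions remain in $\Omega_{c_0}$, so the induction continues.

Let $x$ be a twin on $[0,\infty)$ of a nominal solution, with $x(0)\in B_{i+1}$. It has the same $r$, so (5) keeps it in $\Omega_{c_i}$ for $t\ge i$. For every $b>0$, (5) also gives $\dot V\le-W/2$ whenever $V\ge b$ and $t\ge\max\{i,c_0/b\}$. Hence $x\to0$, and the convergence is uniform over the nominal solutions. Stability follows from this uniformity and from (C), applied to finitely many holds. Theorem 2.1 now applies. ∎

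### 2.2 Recursive Threshold Design

**Assumption 2.3.**

(a) No solution of (1) with constant input, bounded output and $w\le1$ escapes in finite time.

(b) There are $T,a>0$ and $\beta_T\in\mathcal{KL}$ such that, for $t_k=kT$, all solutions starting in $B_a$ satisfy $\|x(t)\|\le\beta_T(\|x(0)\|,t)$.

(c) For $t_k=kT$, every complete solution with $y\to0$ satisfies $x\to0$.

Part (a) is unboundedness observability [18], restricted to small errors, and it implies Assumption 2.2. Part (c) is asymptotic detectability. It imposes no rate, and it allows the state to diverge while the input and output stay bounded.

Reduce $a$ so that $w\le1/4$ along the solutions in (b), and put
$$\phi(t)=e^{-t}+\max\{\|h(x)\|:\|x\|\le\beta_T(a,t)\}.$$
This function is continuous and decreases to zero.

The law has constants $\tau_j>0$, $N_j\ge1$ and $Y_j>\phi(0)$ for $j\ge1$. Put $s_0=s_0'=0$ and $s_j'=s_j+N_j\tau_j$. Stage $j$ samples at those of the instants
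$$s_j+\tau_j,\ \dots,\ s_j+N_j\tau_j,\qquad s_j'+T,\ s_j'+2T,\ \dots\tag{6}$$
that lie in $(s_j,s_{j+1}]$, the first group being absent for $j=0$. The stage ends at
$$s_{j+1}=\inf\big\{t\ge s_j:\ \|y(t)\|\ge\Phi_j(t)\ \text{ or }\ \|w_{[0,t]}\|\ge1-2^{-j-1}\big\},\tag{7}$$
where $\Phi_j(t)=Y_j$ for $t<s_j'$ and $\Phi_j(t)=\phi(t-s_j')$ for $t\ge s_j'$. A finite infimum is attained because $\Phi_j$ is lower semicontinuous.

We call the parts of the stage before and after $s_j'$ its *recovery phase* and its *periodic phase*. A change of stage does not itself cause a sample.

**Theorem 2.2.** Let (1), (2) satisfy Assumptions 2.1 and 2.3. The constants $\tau_j,N_j,Y_j$ can be chosen, independently of the initial state, so that the law (6), (7) achieves Objectives 1) and 2). Moreover, there is $\bar\beta\in\mathcal{KL}$ such that every solution satisfies, with $J=\lceil\|x(0)\|\rceil$,
$$\|x(t)\|\le\bar\beta(\|x(0)\|,t),\qquad t_{k+1}-t_k\ge\min\{T,\tau_1,\dots,\tau_J\},\tag{8}$$
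and $t_{k+1}-t_k=T$ for all but at most $N_1+\dots+N_J$ indices $k$.

**Proof:** By (7) and continuity, $\|w_{[0,s_j]}\|\le1-2^{-j}$, and solutions are admissible in every stage. We again proceed in four steps.

(1) *Two uniform estimates.* We first establish the following.

**(B)** For each $c>0$ there is $\chi(c)$ such that an admissible solution with constant input satisfies $\|x(t)\|\le\chi(c)$ whenever $\|x(0)\|$, $\|u\|$, $t$ and $\|y_{[0,t]}\|$ are at most $c$.

Otherwise there are such solutions with $\|x^i(\theta_i)\|\to\infty$, with $\theta_i\to\theta\le c$, and with $(x^i(0),u^i)$ convergent. The limit given by (K) must escape at some time $\omega\le\theta$, since otherwise the convergence would be uniform beyond $\theta$. On $[0,\omega)$ it satisfies $\|y\|\le c$ and $w\le1$. This contradicts Assumption 2.3(a).

**(U)** For all $c,\varepsilon>0$ there is $L=L(c,\varepsilon)$ with the following property. Every admissible solution on $[0,L]$ with $t_k=kT$, $\|x(0)\|\le c$ and $\|y(t)\|\le\phi(t)$ lies in $B_\varepsilon$ at some sampling instant.

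Otherwise there are such solutions on $[0,iT]$, $i=1,2,\dots$, that avoid $B_\varepsilon$ at all their sampling instants. Applying (B) to successive holds shows that they are uniformly bounded, and hence equicontinuous, on each compact interval. A subsequence converges to a complete periodically sampled solution with $\|y\|\le\phi$ and $\|x(kT)\|\ge\varepsilon$ for all $k$. This contradicts Assumption 2.3(c).

(2) *Boundedness and choice of the constants.* We construct numbers $X_j(c)$ that bound $\|x(t)\|$ and $\|u(t)\|$ for $t\le s_j$ along all solutions starting in $B_c$. Here $s_j=\infty$ if stage $j$ is never reached. The function $X_j$ will depend only on the constants of the stages before $j$. Start with $X_0(c)=\max\{c,\max_{B_c}\|\kappa\|\}$.

Suppose $X_j$ is known. If $j\ge1$, take $\tau_j,N_j,\bar R_j$ from Lemma 2.1 for $(X_j(j),a,2^{-j-2})$, and choose
$$Y_j>\max\Big\{\phi(0),\ \max_{B_{\bar R_j}}\|h\|\Big\}.$$

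Now let $c$ be arbitrary. The recovery phase starts with state and input bounded by $X_j(c)$. It consists of at most $N_j$ intervals of constant input, each of length at most $\tau_j$, on which $\|y\|\le Y_j$. By (B), state and input are bounded there by some $c'$ that depends only on $c$ and $j$. For $j=0$, take $c'=X_0(c)$.

In the periodic phase, (B) bounds the state during the first $L(c',a)$ units of time. If the phase lasts longer, then by (U) the state has visited $B_a$ at a sampling instant, and it is bounded by $\beta_T(a,0)$ for the rest of the phase. These bounds do not depend on the duration of the stage, and they define $X_{j+1}(c)$.

(3) *Zeno-free behavior.* If $x(0)\in B_a$, stage $0$ never ends.

Suppose that $\|x(0)\|\le j$ with $j\ge1$, and that stage $j$ is reached. Then Lemma 2.1 applies at $s_j$. It gives $\|y\|<Y_j$ in the recovery phase and $x(s_j')\in B_a$, so $\|y(t)\|<\phi(t-s_j')$ afterwards. Throughout the stage,
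$$\|w_{[0,t]}\|\le1-2^{-j}+2^{-j-2}<1-2^{-j-1}.$$
Hence stage $j$ never ends.

No solution therefore passes stage $J$. An instant in the first group of (6) follows its predecessor by at least $\tau_j$, and an instant in the second group follows it by exactly $T$. This proves the assertions on the sampling intervals. Together with the bound $X_{J+1}$, it also proves completeness.

(4) *Stability and convergence.* Stability follows from Assumption 2.3(b), because solutions starting in $B_a$ stay in stage $0$. That assumption, with $x(0)=0$, also shows that (C) applies.

Fix $c,\varepsilon>0$ and let $J=\lceil c\rceil$. A solution starting in $B_c$ consists of at most $J+1$ periodic phases and at most $N_1+\dots+N_J$ recovery intervals, whose lengths are at most $\max_{j\le J}\tau_j$. On each piece, state and input stay arbitrarily small if they start sufficiently small. This follows from $\beta_T$ for periodic phases and from (C) for recovery intervals.

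Since the number of pieces is bounded, there is $\varepsilon_*>0$ with the following property. If $\|x\|\le\varepsilon_*$ at a sampling instant of a periodic phase, then $\|x\|\le\varepsilon$ at all later times.

By (U), such an instant occurs within the first $L=L(X_{J+1}(c),\varepsilon_*)$ units of any periodic phase that lasts that long. The last periodic phase is infinite. Hence
$$\|x(t)\|\le\varepsilon\quad\text{for } t\ge(J+1)L+\sum_{j=1}^J N_j\tau_j .$$
Consequently, $\sup\{\|x(t')\|:t'\ge t,\ \|x(0)\|\le c\}$ is finite, is monotone in $c$ and in $t$, and tends to zero as $c\to0$ and as $t\to\infty$. Such a function has a $\mathcal{KL}$ majorant $\bar\beta$. ∎

**Remark 2.3.** Assumption 2.3(b) is necessary for any law that satisfies (8) and is $T$-periodic near the origin, so the range of periods cannot be enlarged. The estimates refer to a law initialized in stage $0$. Computing its constants requires quantitative forms of (B) and (U). Robustness to persistent disturbances or noise is not claimed.

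We now compare with [1, Theorem 2.1]. There $\kappa$ is continuously differentiable and $\xi=d\kappa(x)/dt$. For bounded piecewise continuous $r$, system (4) is assumed to satisfy
$$\|x(t)\|\le\max\{\tilde\beta(\|x(0)\|,t),\ \tilde\gamma(\|r_{[0,t]}\|)\},\tag{9}$$
$$\|\xi(t)\|\le\max\{\beta(\|x(0)\|,t),\ \gamma(\|r_{[0,t]}\|)\},\tag{10}$$
where $\beta,\tilde\beta\in\mathcal{KL}$, $\gamma,\tilde\gamma\in\mathcal K_\infty$, and $\gamma(s)/s$ has a finite limit at zero.

**Proposition 2.1.** Suppose that (9) and (10) hold and that $\mu:=\limsup_{s\to0^+}\gamma(s)/s<\infty$. Then Assumptions 2.1 and 2.3 hold, with $\delta\equiv1$, for every $T>0$ such that $\mu T<1$.

**Proof:** Assumptions 2.1 and 2.3(a) follow directly from (9). Under periodic sampling, $y\to0$ implies $r\to0$, and (9) then gives $x\to0$. This is part (c).

For part (b), we apply the small-gain argument of [1] to periodic sampling. Choose $\theta<1$ and $c_0>0$ with $T\gamma(s)\le\theta s$ on $[0,c_0]$, and choose $a$ with $T\beta(a,0)<c_0$. Since $r(t)=\int_{t_k}^t\xi$, as long as $\|r_{[0,t]}\|\le c_0$ we have
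$$\|r_{[0,t]}\|\le\max\{T\beta(\|x(0)\|,0),\ \theta\|r_{[0,t]}\|\}.$$
By continuity, $\|r_{[0,t]}\|\le T\beta(\|x(0)\|,0)$ for all $t$ when $x(0)\in B_a$. Then (9) gives completeness, stability and a common bound $\bar c$ on the state.

Let $\rho(t)$ be the supremum of $\|r(t')\|$ over $t'\ge t$ and over these solutions. Restarting (10) at time $t$ gives
$$\rho(2t+T)\le\max\{T\beta(\bar c,t),\ \theta\rho(t)\},$$
so $\rho(t)\to0$. Restarting (9) gives $\|x(2t)\|\le\max\{\tilde\beta(\bar c,t),\tilde\gamma(\rho(t))\}$. The convergence is thus uniform, and (b) follows. ∎

Theorem 2.2 therefore covers every plant in [1, Theorem 2.1]. The sampling intervals of [1] converge to a period $T$ with $\mu T<1$. Here they equal that period after finitely many events.

### 2.3 Interconnected Systems

Suppose that only the component $y$ of the state is measured in
$$\dot z=f_1(z,y,u),\qquad\dot y=f_2(z,y,u),\tag{11}$$
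where $f_1,f_2,g$ are continuously differentiable and vanish at the origin. Let $(A,B)$ be the linearization of (11), and let $K=D\kappa(0)$.

**Corollary 2.2.** Suppose that $u=g(y)$ globally asymptotically stabilizes (11). Suppose that the $z$-subsystem is forward complete for locally bounded measurable inputs $(y,u)$, and that $z\to0$ whenever $(y,u)\to0$. Then Theorem 2.2 applies for every $T$ such that
$$A_T=e^{AT}+\int_0^Te^{As}\,ds\;BK$$
has spectral radius less than one. If $A+BK$ is Hurwitz, this includes all sufficiently small $T$.

**Proof:** The two properties of the $z$-subsystem give Assumption 2.3(a) and (c). The map $x(kT)\mapsto x((k+1)T)$ has Jacobian $A_T$ at the origin, so it is locally exponentially stable. Gronwall's inequality between samples then gives (b). Finally, $A_T=I+T(A+BK)+O(T^2)$. ∎

In contrast with [1, Theorem 2.2], neither subsystem is assumed to be ISS, and no small-gain condition appears.

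## 3 Examples

In all examples $g(y)=y$. Let $\sigma:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. The first two examples use the equation
$$\dot z=-z+4z\tanh(\nu^2z^2).\tag{12}$$

**Lemma 3.1.** Let $c>0$ and $z(0)\ge e^2\max\{2,1/c\}$. Suppose that, on every interval $[0,t]$ where $z\ge2$, the bound $|\nu(s)|\ge ce^{-s}$ holds outside a set of measure at most $(1+t)/3$. Then the solution of (12) satisfies $z(t)\ge z(0)e^{t-1}$.

**Proof:** While $z(s)\ge z(0)e^{s-2}$, we have $z\ge2$, and $|\nu z|\ge1$ outside the exceptional set. Since $4\tanh1>3$, the derivative of $\ln z$ is at least $2$ outside that set and at least $-1$ on it. Hence $\ln z(t)\ge\ln z(0)+2t-(1+t)$. By continuity, the provisional bound never fails. ∎

**Example 3.1** (ISS fails, and memory is necessary). Let $y,u\in\mathbb C\cong\mathbb R^2$, and consider (12) with
$$\dot y=(\mathrm i-\sigma(z))y,\qquad\nu=|y|\,|y-u|.$$
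The plant is forward complete. For $u=y$, first $z$ and then $y$ decay, so Assumption 2.1 holds. The linearization is Hurwitz and does not involve $u$, so Assumption 2.3(b) holds for every $T$.

To check (c), suppose that $y\to0$, so that $\nu\to0$. If $y(0)=0$, then $\dot z=-z$. Otherwise $\int_0^\infty\sigma(z)\,dt=\infty$, so $|z|<2$ at arbitrarily late times. From such a time, late enough that $4\tanh(4\nu^2)\le1/2$ thereafter, $z$ decays to zero. Theorem 2.2 thus applies for every $T>0$.

However, with $|y(0)|=1$ and $z(0)$ large, any constant error $r\ne0$ makes $z$ diverge. So (9) fails even for arbitrarily small errors. The input and output stay bounded along these solutions, which also rules out a norm estimator driven by them.

Call a law *memoryless* if $t_{k+1}-t_k$ is obtained from $y(t_k+\cdot)$ by the same rule for all $k$, as in [1]. We show that no memoryless law stabilizes this plant with inter-event times bounded below on bounded sets of initial states.

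Let $\tau\in(0,1]$ be such a bound for the initial states with $|y|=1$ and $z=6$. Their solutions have $z\ge2$ and $y(t)=e^{\mathrm it}y(0)$ on $[0,1]$. The rule therefore waits at least $\tau$ whenever it sees a rotation of this form.

Now take $y(0)=1$ and $z(0)$ large. While $z\ge2$, all holds last at least $\tau$ and $\nu=2|\sin((t-t_k)/2)|$. Thus $\nu\ge2\sin(\tau/16)$ unless $t-t_k$ is within $\tau/8$ of $2\pi\mathbb N$. In the first $\lambda$ units of a hold, these exceptional times have measure at most $\tau/8+\lambda/24$. At most $1+t/\tau$ holds meet $[0,t]$, so their total measure is at most $(1+t)/3$. By Lemma 3.1, $z\to\infty$.

**Example 3.2** (the twin condition cannot be deleted). Let $y,u\in\mathbb R$, and consider (12) with
$$\dot y=-y,\qquad\nu=y-u.$$
The plant is forward complete, and the continuous-time loop is linear and exponentially stable. Every sampling period is locally stabilizing.

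For $y(0)=1$, any law generates the same instants for all $z(0)$. Suppose that they are separated by at least $\tau\in(0,1]$. Then $|\nu(t)|\ge(\tau/3)e^{-t}$ outside $\bigcup_k[t_k,t_k+\tau/3)$, and this union has measure at most $(1+t)/3$ in $[0,t]$. By Lemma 3.1, $z$ diverges for large $z(0)$. No law achieves both objectives, although Corollary 2.1 provides one that achieves Objective 1).

**Example 3.3** (Assumption 2.2 cannot be deleted). Consider
$$\dot y=-y,\qquad\dot z=-z+(1-\sigma(y))(y-u)^2z^3.$$
Assumption 2.1 holds. Since $\dot z=-z$ for $|y|\le1$, periodic sampling satisfies condition (ii) of Theorem 2.1 and Assumption 2.3(b), (c).

For $y(0)=6$, any law has a first sampling time $t_1>0$ that is independent of $z(0)$. On $[0,\min\{t_1,1\})$,
$$\frac{d}{dt}\big(e^{-2t}z^{-2}\big)=-2e^{-2t}(y-6)^2.$$
Hence $z$ escapes before $t_1$ if $z(0)$ is large, and no law achieves Objective 1).

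**Example 3.4** (the gain condition of [1] is not necessary). Let the full state $y\in\mathbb C$ be measured in
$$\dot y=2\mathrm iy-\mathrm iu-|y|^2y.$$
The loop (4) is $\dot y=\mathrm iy-|y|^2y+\mathrm ir$, so Assumption 2.1 holds. For $s>0$, the input $r=-\mathrm is^3e^{\mathrm it}$ sustains $y=se^{\mathrm it}$, with $|\xi|=s$. Every gain in (10) therefore satisfies $\gamma(s^3)\ge s$, so $\mu=\infty$.

On the other hand, the linearized sampled map is multiplication by $(1+e^{2\mathrm iT})/2$, which has modulus $|\cos T|$. Theorem 2.2 applies for every $T>0$ that is not a multiple of $\pi$.

## 4 Conclusion

For globally asymptotically stable output feedback loops with no hidden finite escape, we characterized the local triggering laws that extend to global ones with positive inter-event times. Under unboundedness observability and asymptotic detectability, every locally stabilizing period extends through a threshold law, with bounds that are uniform on bounded sets of initial states. This removes the ISS and gain hypotheses of [1], at the price of memory in the event generator. Two questions remain open here: an intrinsic test for the local problem in critical cases, and the disturbances that such laws can tolerate.

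## References

[1] L. Zhu, Z. Chen, D. J. Hill, S. Du. Event-triggered controllers based on the supremum norm of sampling-induced error. arXiv:1806.05464.

[2] P. Tabuada. Event-triggered real-time scheduling of stabilizing control tasks. *IEEE Trans. Automat. Control* 52, 2007.

[3] T. Liu, Z.-P. Jiang. Event-based control of nonlinear systems with partial state and output feedback. *Automatica* 53, 2015.

[4] M. Abdelrahim, R. Postoyan, J. Daafouz, D. Nešić. Stabilization of nonlinear systems using event-triggered output feedback controllers. arXiv:1408.5738.

[5] L. Zhu, Z. Chen. A sampling control framework and applications to robust and adaptive control. arXiv:2204.13855.

[6] A. Tanwani, A. R. Teel, C. Prieur. On using norm estimators for event-triggered control with dynamic output feedback. *Proc. IEEE Conf. Decision and Control*, 2015.

[7] H. Yu, F. Hao, X. Chen. On event-triggered control for integral input-to-state stable systems. *Systems Control Lett.* 123, 2019.

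[8] D. Theodosis, D. V. Dimarogonas. Event-triggered control for a class of cascade systems. *Proc. European Control Conference*.

[9] A. V. Proskurnikov, M. Mazo Jr. Lyapunov event-triggered stabilization with a known convergence rate. arXiv:1803.08980.

[10] E. D. Sontag. Conditions for abstract nonlinear regulation. *Information and Control* 51, 1981.

[11] M. Fu, B. R. Barmish. Adaptive stabilization of linear systems via switching control. *IEEE Trans. Automat. Control* 31, 1986.

[12] A. Ilchmann, Z. Ke, H. Logemann. Indirect sampled-data control with sampling period adaptation. *Int. J. Control* 84, 2011.

[13] I. Karafyllis, C. Kravaris. Robust global stabilizability by means of sampled-data control with positive sampling rate. arXiv:0711.3072.

[14] C. Prieur, A. R. Teel. Uniting local and global output feedback controllers. *IEEE Trans. Automat. Control* 56, 2011.

[15] R. G. Sanfelice, C. Prieur. Robust supervisory control for uniting two output-feedback hybrid controllers with different objectives. arXiv:1308.3916.

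[16] J. Kurzweil. On the inversion of Lyapunov's second theorem on stability of motion. *Amer. Math. Soc. Transl. Ser. 2* 24, 1963.

[17] P. Hartman. *Ordinary Differential Equations*. Wiley, 1964.

[18] D. Angeli, E. D. Sontag. Forward completeness, unboundedness observability, and their Lyapunov characterizations. *Systems Control Lett.* 38, 1999.
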